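# Robust TD Learning when the Adversary Is One Step Late: Fourth-Root Rates and Cover Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each reward on a Markov trajectory is replaced by an outlier with probability $\epsilon$, and that clean rewards have variance at most $\rho^2$. Policy evaluation then has an error floor proportional to $\rho\sqrt\epsilon$. We ask how much of this floor survives when the adversary learns the state one step late. The answer depends on the reversible chain $P^*P$, which takes one step backward and one step forward. If this chain is reducible, the floor remains. Otherwise, it affects only an additive constant in the value function, and the rest can be learned at a fourth-root rate. For every such chain, the minimax span of the Bellman residual after $T$ steps is eventually $\rho(\epsilon\,t_{\rm cov}/T)^{1/4}$ up to universal constants, where $t_{\rm cov}$ is the cover time of $P^*P$. We attain this rate without knowing the transition matrix, by pairing each reward with a decoy state taken from later in the trajectory. With linear function approximation, the same idea gives a vanishing corruption term that is optimal in the worst case. All bounds hold in finite time.

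## 1 Introduction

Temporal difference (TD) learning estimates the value of a policy from a single trajectory, and it trusts every reward on that trajectory. Maity and Mitra (2025a) studied what happens when each reward is replaced, with probability $\epsilon$, by a value that an adversary chooses. They showed that TD(0) can be steered to any point, and they designed a robust variant with mean-square error $\tilde O(1/T)+O(\epsilon)$. They also proved that an error of order $\rho\sqrt\epsilon/(1-\gamma)$ is unavoidable, where $\gamma$ is the discount factor. Later work carried the analysis over to Q-learning and matched this floor in the tabular case (Maity and Mitra, 2025b, 2026).

**Motivation.** The lower bound of Maity and Mitra (2025a) uses a process with one state. It therefore concerns the overall level of the value function, which plays no part in choosing actions. To distort the differences between states, their attack on TD(0) injects a signal that depends on the current state.

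An attacker who controls a reward sensor and reads the state from a log has no such real-time access. Markovian data work in its favor, however, because the previous state may predict the current one very well. This leads to our question.

*Can an adversary that knows everything except the current step permanently distort the differences between values? If it cannot, how long does the distortion last?*

**Our Contributions.** We answer this question for every finite ergodic chain.

- **The usual data tuple is not enough.** A late adversary can make two different reward functions produce the same law of (state, next state, reward). Estimators whose limit depends only on this law keep their floor (Theorem 1).

- **Estimation with decoys.** Using the previous state as well, we learn the rewards up to a constant with error $O(\rho(\epsilon t_{\rm cov}/T)^{1/4})$, plus terms of order $T^{-1/2}$. For the difference between two given states, their commute time replaces the cover time (Theorem 2).

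- **TD learning without a floor.** With $K$ features, the corruption term in the mean-square error, measured up to an additive constant, scales as $\sqrt{\epsilon K/(gT)}$ instead of $\epsilon$. Here $g$ is the spectral gap of $P^*P$ (Theorem 3).

- **Matching lower bounds.** The cover-time and commute-time rates are optimal for each individual chain, with no logarithmic gap. The TD rate is optimal in the worst case (Theorem 4).

**Related Work.** The closest papers are the three by Maity and Mitra cited above. We keep their random corruption times, unbounded outliers and heavy-tailed rewards, and we withhold the current step from the adversary. Their guarantees cover a stronger adversary than ours, but their error bounds do not vanish as $T$ grows.

Limiting what an adversary sees has helped in other settings. Dey et al. (2016) showed that one bit of delay weakens an online erasure adversary in coding theory. The bandit adversary of Lykouris et al. (2018) commits before seeing the action. Linear regression is consistent under oblivious additive outliers (Bhatia et al., 2017; d'Orsi et al., 2021).

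Our cancellation step adapts the centering idea of Greenewald et al. (2017) and Krishnamurthy et al. (2018). In those papers the nuisance term is bounded, and the learner centers with its own known randomization. Here the outliers are unbounded, and the randomness comes from a kernel that only the adversary knows.

Graph Laplacians and resistances govern estimation in fixed-effect regression (Jochmans and Weidner, 2019) and in ranking (Hendrickx et al., 2019; Chen, 2023). The chain $P^*P$ is the multiplicative reversibilization of Fill (1991), and we use the characterization of cover times by Ding et al. (2012). We know of no earlier result that gives the fourth-root rate under contamination or relates it to cover times.

## 2 Model and Problem Formulation

**The Policy Evaluation Problem.** A fixed policy induces a transition matrix $P$ on a set $\mathcal S$ of $m\ge2$ states. In state $s$, the clean reward has law $\mathcal D(\cdot|s)$, mean $R(s)\in[-\bar r,\bar r]$, and variance at most $\rho^2$. We put $\sigma^2=\bar r^2+\rho^2$. The value function is $V=(I-\gamma P)^{-1}R$, with $\gamma\in(0,1)$.

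**Assumption 1.** The chain is irreducible and aperiodic, and $s_0$ has the stationary law $\pi$.

We write $D=\operatorname{diag}(\pi)$, and $P^*=D^{-1}P^\top D$ for the time reversal. The norm of $L^2(\pi)$ is $\Vert\cdot\Vert_\pi$, and $e_s$ is a coordinate vector. The letters $c,C$ denote positive universal constants that may change from line to line.

**Linear Function Approximation.** The feature matrix $\Phi\in\mathbb R^{m\times K}$ has independent columns and rows $\phi(s)$ of norm at most one. We assume that its column space contains the constant vector $\mathbf 1$. Let $\Pi$ be the $L^2(\pi)$ projection onto this space, and let $\Pi_0=\Pi-\mathbf 1\pi^\top$. For a reward vector $f$, the TD fixed point $\theta^*(f)$ is the unique solution of
$$\Phi\theta=\Pi(f+\gamma P\Phi\theta)$$
(Tsitsiklis and Van Roy, 1997). We abbreviate $\theta^*=\theta^*(R)$.

**Corruption by a Late Adversary.** Let $\mathcal F_t$ contain all states, rewards and coin tosses up to time $t$, together with the adversary's private randomness. Step $t\ge1$ proceeds as follows.

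1. The adversary chooses any $\mathcal F_{t-1}$-measurable real number $q_t$.
2. The environment draws $s_t\sim P(s_{t-1},\cdot)$ and $r_t\sim\mathcal D(\cdot|s_t)$.
3. An independent coin sets $\tilde r_t=q_t$ with probability $\epsilon\in(0,1/2)$, and $\tilde r_t=r_t$ otherwise.

The learner sees $s_0,\dots,s_T$ and $\tilde r_1,\dots,\tilde r_T$, and knows $\epsilon,\rho,\bar r$. The adversary knows the model and the algorithm. For a given $P$, an *instance* consists of the reward laws and a late adversary.

**Measuring the Error.** The one-state lower bound still applies to the level of $V$, so we use losses that ignore constants. The main one is the span, $\operatorname{sp}(f)=\max f-\min f$. If $\hat V=(I-\gamma P)^{-1}\hat R$, then $R-\hat R$ is the Bellman residual of $\hat V$, and
$$\tfrac12\operatorname{sp}(\hat R-R)\le\operatorname{sp}(\hat V-V)\le\frac{\operatorname{sp}(\hat R-R)}{1-\gamma}.$$
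We address two questions.

Q1. *For which chains can these errors be driven to zero, and by what algorithm?*

Q2. *What is the best possible rate for a given chain?*

**Technical Challenges.** Consistency under heavy tails requires a clipping level that grows with $T$, and this admits larger outliers. Their effect must therefore be cancelled, which requires information about $P$. But the adversary knows any estimate of $P$ built from past data and can align its outliers with the estimation error. Finally, a lower bound of the order of the cover time must account for all scales of the chain at once.

## 3 Motivation: The TD Tuple Is Not Enough

We first show that delay alone does not protect the learner. Define
$$\delta_*=\max_{a,b}\operatorname{TV}\big(P^*(a,\cdot),P^*(b,\cdot)\big).$$
This number is positive unless the states are i.i.d. It equals one whenever some two states have no common predecessor.

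**Theorem 1 (Indistinguishable Tuples).** *Suppose Assumption 1 holds and $\bar r\ge\rho\sqrt\epsilon$. There are two instances under which $(s_t,s_{t+1},\tilde r_t)$ has the same law for every $t$, while their mean rewards satisfy*
$$\operatorname{sp}(R_+-R_-)\ge\delta_*\rho\sqrt\epsilon.$$

**Discussion.** TD(0), with raw or clipped rewards, has the same limit on both instances. So do per-state trimmed means. What the tuple omits is $s_{t-1}$, the last state that the adversary saw. The next section uses it.

## 4 Robust Reward Estimation with Decoys

**The Sibling Walk.** Call two states *siblings* if they have a common predecessor. When the chain leaves that predecessor, the adversary must offer the same outlier to both of them. This suggests comparing siblings, and then combining the comparisons along paths.

We therefore call $P^*P$ the *sibling walk*. It is the random walk on the network with conductances $\sum_u\pi(u)P(u,a)P(u,b)$. Let $p_u$ be the $u$-th row of $P$, written as a column, and let $L_u=\operatorname{diag}(p_u)-p_up_u^\top$. The Laplacian and energy of the network are
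$$L=\sum_u\pi(u)L_u,\qquad \mathcal E(f)=f^\top Lf=\mathbb E\big(f(s_1)-Pf(s_0)\big)^2=\Vert f\Vert_\pi^2-\Vert Pf\Vert_\pi^2.$$
Thus $\mathcal E(f)$ measures the part of $f(s_t)$ that the adversary cannot predict.

Three parameters of the sibling walk appear in our bounds.

- The commute time $\kappa(a,b)$ is the expected time to travel from $a$ to $b$ and back.
- The cover time $t_{\rm cov}$ is the expected time to visit every state, from the worst start.
- The spectral gap is $g=1-\lambda^2$, where $\lambda$ is the norm of $P$ on mean-zero functions in $L^2(\pi)$.

The walk is irreducible exactly when $g>0$, or equivalently $t_{\rm cov}<\infty$. Under Assumption 1, this holds if $P$ is reversible, or if $P(s,s)>0$ for all $s$.

**Description of the Estimator.** Let $n=\lfloor T/14\rfloor$, and let $\operatorname{clip}_M$ be projection onto $[-M,M]$. The transition $s_t\to s_{t+1}$ is a *departure* from $s_t$ at time $t$.

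**1) Counting.** Let $n_u$ be the number of departures from $u$ at times in $[0,n)$.

**2) Listening.** Take the first $n_u$ departures from $u$ at times in $[n,4n)$. For the $k$-th one, record the state reached, $s_{u,k}$. Record also the reward observed in that state, clipped at $M$, and call it $y_{u,k}$.

**3) Drawing decoys.** Take the first $3n_u$ departures from $u$ at times in $[4n,13n)$. Group the states reached into consecutive triples $(s'_{u,k},a_{u,k},b_{u,k})$. We call $s'_{u,k}$ the *decoy* of $s_{u,k}$.

**4) Solving.** Return $\hat R=\hat\Lambda^+\hat b$, where $^+$ denotes the pseudoinverse and
$$\hat b=\sum_{u,k}\frac{y_{u,k}}{1-\epsilon}\big(e_{s_{u,k}}-e_{s'_{u,k}}\big),\qquad \hat\Lambda=\frac12\sum_{u,k}\big(e_{a_{u,k}}-e_{b_{u,k}}\big)\big(e_{a_{u,k}}-e_{b_{u,k}}\big)^\top.$$
If step 2 or 3 finds too few departures, or if the graph of $\hat\Lambda$ is disconnected, return $\hat R=0$.

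From the adversary's point of view, the real state and its decoy are exchangeable, so outliers contribute zero mean to $\hat b$. For this to hold, the decoy must be drawn after the outlier is chosen.

We analyze three losses $N$. Each is bounded by the span and satisfies $N(f)^2\le\ell\,\mathcal E(f)$.

| Loss $N(f)$ | $\tau_N$ | $\ell$ |
|---|---|---|
| $\lvert f(a)-f(b)\rvert$, for $a\ne b$ | $\kappa(a,b)$ | $\kappa(a,b)$ |
| $\operatorname{sp}(f)$ | $t_{\rm cov}$ | $2t_{\rm cov}$ |
| $\Vert\Pi_0f\Vert_\pi$ | $K/g$ | $1/g$ |

**Theorem 2 (Performance of the Decoy Estimator).** *Suppose Assumption 1 holds and the sibling walk is irreducible. Fix a row of the table and a number $\tau\ge\tau_N$. Let $T\ge\max\{\tau,\ Ct_{\rm cov}\log(2T)\}$, and set*
$$M=2\bar r+\rho\Big(\frac{\epsilon\tau}{T}+\frac{\tau^2}{T^2}\Big)^{-1/4}.$$
*Then, on every instance,*
$$\mathbb E\,N(\hat R-R)^2\le C\rho^2\sqrt{\frac{\epsilon\tau}{T}}+C\sigma^2\,\frac{\tau+m\ell}{T}.$$
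*If $P$ is known, a variant of the estimator satisfies this bound without the term $m\ell$.*

**Discussion.** The estimator needs no information about $P$ except the upper bound $\tau$. Its rate comes from balancing two errors. Clipping creates a bias of order $\rho^2/M$. The outliers create no bias, but they leave noise of order $M\sqrt{\epsilon\tau/T}$. At the best $M$, both are of order $\rho(\epsilon\tau/T)^{1/4}$.

## 5 The Decoy-TD Algorithm

After the rewards have been estimated, TD learning needs only the states, which are uncorrupted.

> **Algorithm 1 (Decoy-TD).**
> 1. Compute $\hat R$ from the first $13n$ transitions, with $\tau=K/g$.
> 2. Set $\theta_0=0$. For $j=0,\dots,n-1$ and $t=13n+j$, update
> $$\theta_{j+1}=\theta_j+\alpha\big(\hat R(s_t)+\gamma\phi(s_{t+1})^\top\theta_j-\phi(s_t)^\top\theta_j\big)\phi(s_t).$$

Step 2 is ordinary TD(0). To record its error, let $\mathrm{Err}(n)$ be the supremum of $\mathbb E\operatorname{Var}_\pi(\Phi\theta_n-\Phi\theta^*(f))$ when it is run with a fixed reward vector $f$. The supremum is over $\Vert f\Vert_\infty\le1$ and over initial states. This quantity involves no corruption. For a suitable step-size it is $\tilde O(1/n)$, with constants depending on $P,\Phi,\gamma$ (Srikant and Ying, 2019).

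## 6 Main Results

**Theorem 3 (Performance of Decoy-TD).** *Suppose Assumption 1 holds, $g>0$, and $T\ge\max\{K/g,\ Ct_{\rm cov}\log(2T)\}$. Then, on every instance,*
$$\mathbb E\operatorname{Var}_\pi(\Phi\theta_n-\Phi\theta^*)\le\frac{C}{(1-\gamma\lambda)^2}\Big(\rho^2\sqrt{\frac{\epsilon K}{gT}}+\frac{\sigma^2m}{gT}\Big)+C\sigma^2\Big(1+\frac{t_{\rm cov}^2}{T}\Big)\mathrm{Err}(n).$$

**Lower Bound Analysis.** In the next theorem, infima are over all estimators and suprema are over instances. In parts (a) to (c), the estimator may know $P$. Infinite cover and commute times are allowed.

**Theorem 4 (Lower Bounds).** *Let $T\ge1$ and $\bar r\ge\rho\sqrt\epsilon$.*

*(a) For every chain satisfying Assumption 1,*
$$\inf\sup\ \mathbb E\operatorname{sp}(\hat R-R)^2\ge c\rho^2\min\Big\{\epsilon,\sqrt{\frac{\epsilon\,t_{\rm cov}}{T}}\Big\}.$$

*(b) For every such chain and all $a\ne b$, the minimax mean-square error for $R(a)-R(b)$ is at least $c\rho^2\min\{\epsilon,\sqrt{\epsilon\kappa(a,b)/T}\}$.*

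*(c) For every $K\ge2$ and $\lambda\in[0,1)$, there are a chain and features with these parameters such that*
$$\inf\sup\ \mathbb E\operatorname{Var}_\pi(\Phi\hat\theta-\Phi\theta^*)\ge\frac{c\rho^2}{(1-\gamma\lambda)^2}\min\Big\{\epsilon,\sqrt{\frac{\epsilon K}{gT}}\Big\}.$$

*(d) Let $m\ge4T^2$ be a multiple of four. There are $K=2$ features such that any estimator that does not know $P$ has $\mathbb E\operatorname{Var}_\pi(\Phi\hat\theta-\Phi\theta^*)\ge c\rho^2\epsilon$ on some instance with uniform $\pi$ and $\lambda=1/2$.*

**Discussion.** Theorems 2 and 4(a) answer both questions. The value function can be learned up to a constant if and only if the sibling walk is irreducible. In that case, for all large $T$,
$$\inf\sup\ \big(\mathbb E\operatorname{sp}(\hat R-R)^2\big)^{1/2}\asymp\rho\Big(\frac{\epsilon\,t_{\rm cov}}{T}\Big)^{1/4},$$
with universal constants.

The bounds also locate the point at which the floor ends. Suppose that $P$ is known and $\bar r=\rho$. The error is at least $c\rho\sqrt\epsilon$ while $\epsilon T\le t_{\rm cov}$. The displayed rate holds once $T\ge Ct_{\rm cov}\max\{1/\epsilon,\log(2T)\}$. Apart from the logarithmic burn-in, the floor lasts until the number of outliers reaches the cover time.

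The relevant cover time can be very different from the time scales of $P$ itself.

- For i.i.d. uniform states, $t_{\rm cov}\asymp m\log m$.
- Consider a directed cycle that stalls with probability $p\in(0,1/2]$. It visits every state in $O(m)$ expected steps, but $t_{\rm cov}\asymp m^2/p$.
- A random shift register on $k\ge2$ bits mixes in $k$ steps. Its siblings differ only in the newest bit, so the floor never ends.

Theorem 4(c) shows that the corruption term in Theorem 3 has the best possible dependence on all of its parameters. Unlike the algorithm of Maity and Mitra (2025a), ours keeps per-state statistics and has a burn-in that grows with $m$. By Theorem 4(d), some polynomial dependence on $m$ is necessary when $P$ is unknown.

Two extensions follow directly. If the adversary is $d$ steps late, keeping every $d$-th observation gives our model with kernel $P^d$. This kernel is positive for large $d$, so enough delay removes the floor for every ergodic chain. If only an upper bound on $\epsilon$ is known, using it in the estimator recovers $R$ up to a positive affine map.

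**Proof Sketch for Theorems 2 and 3.** The noise in $\hat R(a)-\hat R(b)$ is a martingale. Its variance is controlled by $\kappa(a,b)$, and the maximum principle shows that its increments are too. Chaining these bounds gives the cover time. A contraction argument transfers the reward error to the TD fixed point.

**Proof Sketch for Theorem 4.** We hide a signal $f$ in the probability of a rare, large reward. The adversary subtracts its forecast $Pf(s_{t-1})$, so the data reveal only the unpredictable part of $f$. For part (a), we draw $f$ from a Gaussian free field and give the learner a more informative experiment. In that experiment the log-posterior has bounded curvature, which forces the posterior to be at least as spread out as a Gaussian in every norm.

## 7 Conclusion and Future Work

When the sibling walk is irreducible, one step of delay confines the permanent effect of reward contamination to an additive constant. The remaining error decays at a fourth-root rate set by the cover time of that walk.

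Our model uses random corruption times and replacement outliers. An adversary that reads the current clean reward gains information about the current state, and our results do not cover it. It also remains open to find the exact burn-in for unknown $P$, and the chain-by-chain dependence on $\gamma$ of the error in $V$.

## Appendix A. Useful Results

**Electrical networks** (Levin and Peres, 2017, Chapters 9 and 10). Let $\Lambda$ be the Laplacian of a connected network. The potential $\Lambda^+(e_a-e_b)$ is largest at $a$ and smallest at $b$. Its span is therefore the effective resistance $(e_a-e_b)^\top\Lambda^+(e_a-e_b)$.

The sibling network has total conductance one. When it is connected, the commute time identity gives
$$\kappa(a,b)=(e_a-e_b)^\top L^+(e_a-e_b),\qquad (f(a)-f(b))^2\le\kappa(a,b)\,\mathcal E(f).\tag{1}$$
Clearly $\kappa(a,b)\le2t_{\rm cov}$. Taking $f=e_a$ in (1) gives $1/\pi(a)\le2t_{\rm cov}$, and hence $m\le2t_{\rm cov}$. By the definition of $g$, we also have $\mathcal E(f)\ge g\operatorname{Var}_\pi(f)$.

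**Cover times** (Ding et al., 2012, Theorem 1.9). For an irreducible reversible chain, there are successively finer partitions $\mathcal P_k$ of the states, with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, such that
$$\max_s\sum_{k\ge0}2^{k/2}\Delta_k(s)\le C\sqrt{t_{\rm cov}}.\tag{2}$$
Here $\Delta_k(s)$ is the $\sqrt\kappa$-diameter of the cell of $\mathcal P_k$ containing $s$. Conversely, for any such partitions the left side is at least $c\sqrt{t_{\rm cov}}$. By (1) and the majorizing measure theorem (Talagrand, 1987), a standard Gaussian vector $G$ therefore satisfies
$$\Gamma:=\mathbb E\operatorname{sp}\big((L^+)^{1/2}G\big)\ge c\sqrt{t_{\rm cov}}.\tag{3}$$

**Freedman's inequality** (Freedman, 1975). Let $S$ be a sum of martingale differences bounded by $b$ in absolute value, with predictable variation at most $v$. Then $\mathbb P(|S|>\sqrt{2vx}+bx)\le2e^{-x}$ for all $x>0$.

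**Matrix Chernoff bound** (Tropp, 2012). Let $Y_i$ be independent positive semidefinite $k\times k$ matrices with $\Vert Y_i\Vert\le b$ and $\sum_i\mathbb EY_i=I$. Then $\sum_iY_i\succeq I/2$ with probability at least $1-ke^{-1/(8b)}$.

**Le Cam's bound.** Suppose two data laws are at total variation distance $d$, and their targets are at distance $\Delta$ in a seminorm. Then every estimator has mean-square error at least $\Delta^2(1-d)/8$, averaged over the two laws.

## Appendix B. Proof of Theorem 1

All our lower bounds use the following family. Fix $0<\eta\le\epsilon/8$ and put $B=\rho/\sqrt{2\eta}$. For $f,h\in[-\eta,\eta]^{\mathcal S}$, define the instance $\mathcal I(f,h)$ as follows.

- The clean reward in state $s$ is $B$ with probability $\eta+f(s)$, and zero otherwise.
- Using fresh private randomness, the adversary chooses $q_t=B$ with probability $\frac12-\frac{1-\epsilon}{\epsilon}(\eta+h(s_{t-1}))$, and $q_t=0$ otherwise.

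The last probability lies in $[1/4,1/2]$. The clean variance is at most $2\eta B^2=\rho^2$, and the mean $R=B(\eta\mathbf 1+f)$ lies in $[0,\rho\sqrt\epsilon/2]$. So the instance is admissible. Given the states, the observed rewards are independent and take values in $\{0,B\}$, with
$$\mathbb P(\tilde r_t=B\mid\text{states})=\frac\epsilon2+(1-\epsilon)\big(f(s_t)-h(s_{t-1})\big)\in\Big[\frac\epsilon4,\frac{3\epsilon}4\Big].\tag{4}$$

Take $\eta=\epsilon/8$, and let $a,b$ attain $\delta_*$. Set
$$h=\eta\operatorname{sign}\big(P^*(a,\cdot)-P^*(b,\cdot)\big),\qquad f=P^*h.$$
By stationarity and the Markov property, $\mathbb E[h(s_{t-1})\mid s_t,s_{t+1}]=f(s_t)$. Hence $\mathbb P(\tilde r_t=B\mid s_t,s_{t+1})=\epsilon/2$ under both $\mathcal I(f,h)$ and $\mathcal I(-f,-h)$. Since $f(a)-f(b)=2\eta\delta_*$, the two reward vectors differ in span by at least $4B\eta\delta_*=\delta_*\rho\sqrt\epsilon$. ∎

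An adversary that sees $s_t$ can use $f(s_t)$ in place of $h(s_{t-1})$, which removes $f$ from (4) altogether. Without delay, the floor therefore holds in span for every chain.

## Appendix C. Analysis of the Decoy Estimator: Proof of Theorem 2

We begin with two lemmas. The first turns bounds for pairs of states into a bound on the span.

**Lemma 1 (Chaining).** *Let $X\in\mathbb R^{\mathcal S}$ be random. Suppose that for all $a,b$ and $x\ge1$,*
$$\mathbb P\Big(|X(a)-X(b)|>A_1\sqrt{\kappa(a,b)x}+A_2\kappa(a,b)x\Big)\le2e^{-x}.$$
*Then for $y\ge4$, with probability at least $1-4e^{-y/2}$,*
$$\operatorname{sp}(X)\le C\big(A_1\sqrt{t_{\rm cov}y}+A_2t_{\rm cov}y\big).$$

*Proof.* Choose a representative of each cell of the partitions in (2). Link each representative at level $k+1$ to the representative of its parent cell, and apply the hypothesis to this link with $x=2^ky$. The total failure probability is at most $\sum_k2\cdot2^{2^{k+1}}e^{-2^ky}\le4e^{-y/2}$.

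The cells are eventually singletons, so every $s$ is joined by links to the representative $o$ at level zero. Outside the failure event,
$$|X(s)-X(o)|\le A_1\sqrt y\sum_k2^{k/2}\Delta_k(s)+A_2y\sum_k2^k\Delta_k(s)^2.$$
The second sum is at most the square of the first, so (2) completes the proof. ∎

The next lemma adapts the chaining of local times in Ding et al. (2012). It controls the visits of $P$, which need not be reversible, by the cover time of $P^*P$.

**Lemma 2 (Visit Counts).** *Let $y\ge4$ and $J\ge Ct_{\rm cov}y$. From any initial state, with probability at least $1-4e^{-y/2}$, each state $u$ is visited between $J\pi(u)/2$ and $3J\pi(u)/2$ times during $[0,J)$.*

*Proof.* Let $X_j(u)=\#\{t<j:s_t=u\}/\pi(u)$. Let $\zeta$ be the minimum of $J$ and the first $j$ with $\max X_j\ge2J$. Since $1/\pi(u)\le2t_{\rm cov}\le J$, we have $\max X_\zeta\le3J$.

Fix $a\ne b$, and let $F$ solve $(I-P)F=e_a/\pi(a)-e_b/\pi(b)$. The maximum principle for the irreducible chain $P$ gives $\operatorname{sp}(F)=F(a)-F(b)$. Moreover,
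$$\mathcal E(F)=2\langle F,(I-P)F\rangle_\pi-\Vert F-PF\Vert_\pi^2\le2\big(F(a)-F(b)\big).$$
Together with (1), this gives $\operatorname{sp}(F)\le2\kappa(a,b)$ and $\mathcal E(F)\le4\kappa(a,b)$. Now
$$X_\zeta(a)-X_\zeta(b)=F(s_0)-F(s_\zeta)+\sum_{t=1}^{\zeta}\big(F(s_t)-PF(s_{t-1})\big).$$
The boundary term and the martingale increments are bounded by $2\kappa(a,b)$. The predictable variation is
$$\sum_u\pi(u)X_\zeta(u)\,F^\top L_uF\le12J\kappa(a,b).$$
Freedman's inequality and Lemma 1 show that, with the stated probability,
$$\operatorname{sp}(X_\zeta)\le C\big(\sqrt{Jt_{\rm cov}y}+t_{\rm cov}y\big)\le J/2.$$
The $\pi$-average of $X_\zeta$ is $\zeta\le J$. Hence $\max X_\zeta<2J$, which forces $\zeta=J$. The claim follows. ∎

We now show that for every $M\ge2\bar r$, every $\tau\ge\tau_N$, and $T\ge Ct_{\rm cov}\log(2T)$,
$$\mathbb E\,N(\hat R-R)^2\le C\Big[\frac{\rho^4}{M^2}+M^2\Big(\frac{\epsilon\tau}{T}+\frac{\tau^2}{T^2}\Big)+\sigma^2\frac{\tau+m\ell}{T}\Big].\tag{5}$$

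**Step 1. The good event.** Continue the chain beyond time $T$, so that all the triples are defined. By the strong Markov property, the successors of the successive visits to the states $u$, from time $4n$ onward, form an independent array with laws $p_u$. This array is independent of $\mathcal F_{4n}$. In particular,
$$\mathbb E[\hat\Lambda\mid\mathcal F_n]=\Lambda:=\sum_un_uL_u.$$

Define three events.

- $\mathcal A_1$: $n\pi(u)/2\le n_u\le3n\pi(u)/2$ for all $u$.
- $\mathcal A_2$: the listening and decoy windows contain enough departures.
- $\mathcal A_3$: $\hat\Lambda\succeq\Lambda/2$.

Apply Lemma 2 to the windows of lengths $n$, $3n$ and $9n$, with $y$ a large multiple of $\log(2T)$. This gives $\mathbb P(\mathcal A_1\cap\mathcal A_2)\ge1-T^{-6}/2$.

On $\mathcal A_1$ we have $\Lambda\succeq nL/2$. By (1), each summand of $(\Lambda^+)^{1/2}\hat\Lambda(\Lambda^+)^{1/2}$ then has norm at most $2t_{\rm cov}/n$. The matrix Chernoff bound on $\mathbf 1^\perp$ gives
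$$\mathbb P(\mathcal A_1\setminus\mathcal A_3)\le me^{-n/(16t_{\rm cov})}\le T^{-6}/2.$$
On $\mathcal A_1\cap\mathcal A_3$,
$$\hat\Lambda\succeq\Lambda/2\succeq nL/4.\tag{6}$$

Whenever the output is nonzero, $\hat\Lambda$ is connected and its nonzero conductances are at least $1/2$. Its resistances are then at most $2m$, so $\operatorname{sp}(\hat R)\le4mnM$. Thus $N(\hat R-R)\le CT^2M$ always. The failure of any of the three events contributes at most $CM^2/T^2$ to the mean-square error. This is within (5), because $\tau\ge1$.

**Step 2. The clipping bias.** Let $R_M(s)$ be the mean of the clipped clean reward in state $s$. Then $|R_M(s)|\le\sigma$. Since $M\ge2\bar r$,
$$|R_M(s)-R(s)|\le\mathbb E\big(|r-R(s)|-M/2\big)_+\le\frac{\rho^2}{2M}.$$
Hence $N(R_M-R)\le\rho^2/M$.

**Step 3. The outliers cancel.** Condition on $\mathcal F_n$ and on all the pairs $(a_{u,k},b_{u,k})$. This fixes $\Lambda$ and $\hat\Lambda$. Suppose that $\mathcal A_1\cap\mathcal A_3$ holds.

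Reveal the listening phase in time order, and reveal each decoy together with its transition. Call the resulting filtration $\mathcal G_t$. Whether $s_{t-1}\to s_t$ is recorded is determined by $\mathcal G_{t-1}$. For a recorded transition from $u$, write $s'_t$ for its decoy and $y_t$ for its clipped reward. By Step 1, given $\mathcal G_{t-1}$, the states $s_t$ and $s'_t$ are independent with law $p_u$, and
$$\mathbb E[y_t\mid\mathcal G_{t-1},s_t,s'_t]=(1-\epsilon)R_M(s_t)+\epsilon\operatorname{clip}_M(q_t),$$
$$\mathbb E[y_t^2\mid\mathcal G_{t-1},s_t,s'_t]\le v:=\sigma^2+\epsilon M^2.$$
Put $\xi_t=y_t(e_{s_t}-e_{s'_t})/(1-\epsilon)$. Because $q_t$ is $\mathcal G_{t-1}$-measurable, its contribution to the mean of $\xi_t$ vanishes. For any fixed $f$, we obtain
$$\mathbb E[\xi_t\mid\mathcal G_{t-1}]=L_uR_M,\qquad\mathbb E[(f^\top\xi_t)^2\mid\mathcal G_{t-1}]\le8v\,f^\top L_uf.$$

Let $W$ be the sum of $\xi_t-L_{s_{t-1}}R_M$ over the recorded transitions. At most $n_u$ of them leave $u$. So $f^\top W$ is a martingale sum with predictable variation at most $8vf^\top\Lambda f$ and increments bounded by $4M\operatorname{sp}(f)$. These bounds do not require $\mathcal A_2$.

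When $\mathcal A_2$ also holds, $\hat b=\Lambda R_M+W$. Up to a constant vector, therefore,
$$\hat R-R=(R_M-R)+\hat\Lambda^+W+\hat\Lambda^+z,\qquad z=(\Lambda-\hat\Lambda)R_M.\tag{7}$$

**Step 4. The martingale term.** Keep the conditioning of Step 3. For $w\perp\mathbf 1$, put $f=\hat\Lambda^+w$. By (6),
$$f^\top\Lambda f\le2w^\top\hat\Lambda^+w\le8w^\top L^+w/n.$$
So the predictable variation and the second moment of $w^\top\hat\Lambda^+W$ are at most $64v\,w^\top L^+w/n$. We apply this to each loss.

For the first loss, take $w=e_a-e_b$. The second moment is at most $64v\kappa(a,b)/n$.

For the third, take $w=D\psi_i$, where the $\psi_i$ form an $L^2(\pi)$-orthonormal basis of the range of $\Pi_0$. Each has $w^\top L^+w=\sup_h(w^\top h)^2/\mathcal E(h)\le1/g$. Summing over $i$ gives at most $64vK/(gn)$.

For the span, take $w=e_a-e_b$ again. The maximum principle for $\hat\Lambda$ gives $\operatorname{sp}(f)=w^\top\hat\Lambda^+w\le4\kappa(a,b)/n$. By Freedman's inequality, Lemma 1 applies to $\hat\Lambda^+W$ with $A_1=\sqrt{128v/n}$ and $A_2=16M/n$. We then integrate its tail bound.

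In all three cases, the conditional mean of $N(\hat\Lambda^+W)^2$ is at most $C(v\tau/n+M^2\tau^2/n^2)$.

**Step 5. The estimated Laplacian.** On $\mathcal A_1\cap\mathcal A_3$, (6) gives
$$N(\hat\Lambda^+z)^2\le\ell\,\mathcal E(\hat\Lambda^+z)\le\frac{4\ell}{n}z^\top\hat\Lambda^+z\le\frac{8\ell}{n}z^\top\Lambda^+z.$$
Given $\mathcal F_n$, the vector $-z$ is the centered sum of the independent vectors $\frac12(R_M(a)-R_M(b))(e_a-e_b)$, where $(a,b)=(a_{u,k},b_{u,k})$. Since $|R_M|\le\sigma$,
$$\mathbb E[z^\top\Lambda^+z\mid\mathcal F_n]\le2\sigma^2\operatorname{tr}(\Lambda^+\Lambda)\le2\sigma^2m.$$

Combining Steps 1 to 5 through (7) proves (5). Substituting the chosen $M$ and using $\tau\le T$ proves the bound in the theorem.

If $P$ is known, use $\Lambda$ in place of $\hat\Lambda$, and return zero unless $\mathcal A_1\cap\mathcal A_2$ holds. The resistances in Step 1 are then at most $4t_{\rm cov}/n\le1$. Also $z=0$, so the term $m\ell$ disappears. ∎

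## Appendix D. Convergence Analysis for Decoy-TD: Proof of Theorem 3

For any $f$, let $U=\Pi_0\Phi\theta^*(f)$, so that $\Vert U\Vert_\pi^2=\operatorname{Var}_\pi(\Phi\theta^*(f))$. Since $P\mathbf 1=\mathbf 1$, the fixed-point equation gives $U=\Pi_0f+\gamma\Pi_0PU$. Hence
$$\Vert U\Vert_\pi\le\frac{\Vert\Pi_0f\Vert_\pi}{1-\gamma\lambda}.$$
Apply this with $f=\hat R-R$. Theorem 2 and $K\le m$ bound $\mathbb E\operatorname{Var}_\pi(\Phi\theta^*(\hat R)-\Phi\theta^*)$ by the first term of the theorem.

The TD iterates are linear in the reward vector, and $\hat R$ is $\mathcal F_{13n}$-measurable. Therefore
$$\mathbb E\operatorname{Var}_\pi\big(\Phi\theta_n-\Phi\theta^*(\hat R)\big)\le\mathrm{Err}(n)\,\mathbb E\Vert\hat R\Vert_\infty^2.$$
As $\hat R\perp\mathbf 1$, we have $\Vert\hat R\Vert_\infty\le2\bar r+\operatorname{sp}(\hat R-R)$. Put $x=K/(gT)\in[1/T,1]$ and $x'=t_{\rm cov}/T\le1$. Our choice of $M$ satisfies $\rho^4/M^2\le2\rho^2$ and
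$$M^2(\epsilon x'+x'^2)\le C\bar r^2+2\rho^2\Big(\frac{x'}{\sqrt x}+\frac{x'^2}{x}\Big)\le C\sigma^2\Big(1+\frac{t_{\rm cov}^2}{T}\Big).$$
Now (5) for the span, with $m\le2t_{\rm cov}$, gives $\mathbb E\Vert\hat R\Vert_\infty^2\le C\sigma^2(1+t_{\rm cov}^2/T)$. The triangle inequality completes the proof. ∎

## Appendix E. Proof of the Lower Bounds in Theorem 4

Let $\mathbb P_f$ be the law of the data under the instance $\mathcal I(f,Pf)$ of Appendix B. For Bernoulli laws, $\operatorname{KL}(p\Vert p')\le(p-p')^2/(p'(1-p'))$. With (4), this gives
$$\operatorname{KL}(\mathbb P_f\Vert\mathbb P_{f'})\le\frac{8T}{\epsilon}\,\mathcal E(f-f').\tag{8}$$
Recall also that $(B\eta)^2=\rho^2\eta/2$.

### Part (a)

For a reducible sibling walk, the claim follows from part (b). We therefore assume irreducibility.

We need a lower bound on the spread of a posterior. For Gaussian location models, Depersin and Lecué (2022) prove lower bounds in arbitrary norms. The following lemma is the reverse counterpart of a comparison of Hargé (2004). We prove it by stochastic localization (Eldan, 2013), in the manner of Eldan and Lehec (2014).

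**Lemma 3 (Posterior Spread).** *Let $X\in\mathbb R^k$ have density proportional to $e^{-U}$, where $U$ is strongly convex with Lipschitz gradient. Suppose $\nabla^2U\preceq H$ almost everywhere, for a fixed matrix $H$. Then for every seminorm $N$ and every $z\in\mathbb R^k$,*
$$\mathbb E\,N(X-z)\ge\mathbb E\,N(H^{-1/2}G),\qquad G\sim\mathcal N(0,I).$$

*Proof.* By a linear change of variables, assume $H=I$. Observe $Y_t=tX+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. Let $a_t$ and $A_t$ be the conditional mean and covariance of $X$ given the observations up to time $t$. The filtering equation states that $da_t=A_t\,d\mathsf W_t$ for a Brownian motion $\mathsf W$ (see El Alaoui and Montanari, 2022).

The conditional density is proportional to $\exp(-U(x)+Y_t^\top x-t\Vert x\Vert^2/2)$. By integration by parts, its Fisher information matrix is the mean of $\nabla^2U+tI$, which is at most $(1+t)I$. The Cramér–Rao inequality gives $A_t\succeq I/(1+t)$, and hence $A_t^2\succeq I/(1+t)^2$.

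Define $\Psi(t,x)=\mathbb E\,N(x-z+G/\sqrt{1+t})$. This function is smooth, convex in $x$, and has a bounded gradient in $x$. By Itô's formula, $\Psi(t,a_t)$ has drift
$$\tfrac12\operatorname{tr}\Big[\nabla^2\Psi(t,a_t)\big(A_t^2-(1+t)^{-2}I\big)\Big]\ge0.$$
Its stochastic integral is a martingale, because $a_t$ is bounded in $L^2$. Thus
$$\mathbb E\Psi(t,a_t)\ge\Psi(0,\mathbb EX)\ge\mathbb E\,N(G),$$
where the last step uses convexity and the symmetry of $G$. Finally, $\mathbb E\Vert a_t-X\Vert^2\le k/t$, so the left side tends to $\mathbb E\,N(X-z)$. ∎

**Step 1. The prior.** With $\Gamma$ as in (3), set
$$\delta=\min\Big\{\sqrt{\frac{\epsilon}{26T}},\ \frac{\epsilon}{160\Gamma}\Big\},\qquad\eta=20\delta\Gamma\le\frac\epsilon8.$$
Draw $f=\delta(L^+)^{1/2}X$, where $X$ is standard Gaussian on $\mathbf 1^\perp$. Since $f\perp\mathbf 1$, we have $\Vert f\Vert_\infty\le\operatorname{sp}(f)$.

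The first absolute moment of a Gaussian gives $\Gamma^2\ge\max\kappa/2$. The Gaussian Poincaré inequality then gives
$$\mathbb E\operatorname{sp}(f)^2\le\delta^2(\Gamma^2+\max\kappa)\le3\delta^2\Gamma^2.\tag{9}$$

**Step 2. A more informative experiment.** Let $\varphi(x)=\frac\beta2(|x|-\frac14)_+^2$, where $\beta\approx25.13$ is chosen so that $e^{-\varphi}$ integrates to one. This density is symmetric and equals one on $[-1/4,1/4]$. Also $0\le\varphi''\le26$ almost everywhere.

Draw independent variables $\omega_t$ with this density, and independent $J_t\sim\operatorname{Bernoulli}(\epsilon)$. The new experiment reveals the states and the $J_t$. Whenever $J_t=1$, it also reveals
$$O_t=\mu_t+\omega_t,\qquad\mu_t=\frac{1-\epsilon}{\epsilon}\big(f(s_t)-Pf(s_{t-1})\big).$$
This experiment is defined for every $f$. If $\operatorname{sp}(f)\le\eta$, then $|\mu_t|\le1/4$, so $O_t>0$ with conditional probability $1/2+\mu_t$. By (4), the states together with the simulated rewards $BJ_t\mathbf 1\{O_t>0\}$ then have law exactly $\mathbb P_f$.

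**Step 3. Its Bayes risk.** The posterior of $X$ has potential $\Vert X\Vert^2/2+\sum_tJ_t\varphi(O_t-\mu_t)$. This potential is strongly convex, and its Hessian is at most
$$H=I+\frac{26\delta^2}{\epsilon^2}\sum_{t=1}^TJ_tv_tv_t^\top,\qquad v_t=(L^+)^{1/2}(e_{s_t}-p_{s_{t-1}}).$$
By stationarity, $\mathbb Ev_tv_t^\top=I$ on $\mathbf 1^\perp$, so $\mathbb EH\preceq2I$. Applying the scalar inequality $x^{-1/2}\ge(3-x)/2$ to the eigenvalues of $H/2$ gives
$$S:=\mathbb EH^{-1/2}\succeq I/\sqrt2.$$
By Lemma 3 and Jensen's inequality, every estimator $\hat f$ in this experiment satisfies
$$\mathbb E\operatorname{sp}(\hat f-f)\ge\delta\,\mathbb E\operatorname{sp}\big((L^+)^{1/2}SG\big)\ge\frac{\delta\Gamma}{\sqrt2}.\tag{10}$$
The last step holds because $SG$ has the law of $G/\sqrt2$ plus an independent centered Gaussian vector.

**Step 4. Returning to the original problem.** Suppose an estimator satisfies $\mathbb E\operatorname{sp}(\hat R-R)\le\Delta$ on every instance. Run it on the simulated data. Set $\hat f=\hat R/B$ if $\operatorname{sp}(\hat R/B)\le2\eta$, and $\hat f=0$ otherwise.

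If $\operatorname{sp}(f)\le\eta$, this truncation cannot increase the error, so the conditional risk is at most $\Delta/B$. If $\operatorname{sp}(f)>\eta$, the error is at most $3\operatorname{sp}(f)\le3\operatorname{sp}(f)^2/\eta$. By (9) and (10),
$$\frac{\delta\Gamma}{\sqrt2}\le\frac\Delta B+\frac{9\delta\Gamma}{20}.$$
Hence $\Delta\ge B\delta\Gamma/4=B\eta/80$, so $\Delta^2\ge c\rho^2\eta$. By (3), $\eta\ge c\min\{\epsilon,\sqrt{\epsilon t_{\rm cov}/T}\}$. Jensen's inequality gives the mean-square bound. ∎

### Part (b)

There is an $F\in[0,1]^{\mathcal S}$ with $F(a)=1$, $F(b)=0$ and $\mathcal E(F)=1/\kappa(a,b)$. If $a$ and $b$ lie in the same component, take the unit voltage on that component, extended by zero. Otherwise, take the indicator of the component of $a$.

Set $\eta=\frac18\min\{\epsilon,\sqrt{\epsilon\kappa(a,b)/T}\}$. By (8), $\operatorname{KL}(\mathbb P_0\Vert\mathbb P_{\eta F})\le1/8$. The two values of $R(a)-R(b)$ differ by $B\eta$. Pinsker's inequality and Le Cam's bound give a mean-square error of at least $c\rho^2\eta$. ∎

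### Part (c)

Take $K$ states, $\Phi=I$, uniform $\pi$, and $P=\lambda I+(1-\lambda)\mathbf 1\pi^\top$. Then $\mathcal E=g\operatorname{Var}_\pi$, and $\Phi\theta^*$ equals $R/(1-\gamma\lambda)$ up to a constant.

Set $\eta=\frac18\min\{\epsilon,\sqrt{\epsilon K/(gT)}\}$. Draw $f=\eta\sum_{j\le K/2}\nu_j(e_{2j}-e_{2j-1})$, where the $\nu_j$ are independent uniform signs. Flipping one sign changes $f$ by a vector of energy $8g\eta^2/K$. By (8), the two corresponding laws have divergence at most one, and so total variation distance at most $1/\sqrt2$.

By Le Cam's bound, each difference $f(2j)-f(2j-1)$ has Bayes mean-square error at least $c\eta^2$. For every vector $h$,
$$\operatorname{Var}_\pi(h)\ge\frac1{2K}\sum_{j\le K/2}\big(h(2j)-h(2j-1)\big)^2.$$
Hence $\mathbb E\operatorname{Var}_\pi(\hat f-f)\ge c\eta^2$ for every estimator $\hat f$. Multiplying by $B^2/(1-\gamma\lambda)^2$ proves the claim. ∎

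### Part (d)

Split the states into pairs. Let $\chi=1$ on half of the pairs and $\chi=-1$ on the others. Use the features $\mathbf 1/\sqrt2$ and $\chi/\sqrt2$. Draw $z\in\{\pm1\}^{\mathcal S}$ with opposite signs within each pair, uniformly and independently across pairs, and put
$$P(u,s)=\frac{1+z(u)\chi(s)/2}{m}.$$
This chain has uniform $\pi$ and $\lambda=1/2$. It satisfies $P^*z=\chi/2$, $P\chi=z/2$ and $\Pi_0z=0$.

With $\eta=\epsilon/8$, compare the two instances $\mathcal I(\pm\eta\chi/2,\pm\eta z)$. Their centered TD fixed points are $\pm B\eta\chi/2$, whatever $z$ is. These are at distance $B\eta$.

Now consider a modified process that draws a fresh uniform sign at every step and uses it in place of $z(s_{t-1})$. Given $s_t$, this sign has mean $\chi(s_t)/2$. By (4), under both hypotheses the states are i.i.d. uniform, and each observed reward independently equals $B$ with probability $\epsilon/2$.

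The true process, averaged over $z$, can be coupled to agree with the modified one unless two of $s_0,\dots,s_{T-1}$ fall in the same pair. This has probability at most $T^2/m\le1/4$. The two averaged laws are therefore at total variation distance at most $1/2$. Le Cam's bound gives a mean-square error of at least $(B\eta)^2/16=\rho^2\epsilon/256$. ∎
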